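# On the complexity of passing from feasibility to optimization with nonconvex affordable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bueno and Martínez studied feasibility problems with hard constraints and possibly nonconvex affordable constraints. With Lipschitz gradients and a fixed stationarity tolerance, their method uses $O(|\log\varepsilon|)$ evaluations to reach an $\varepsilon$-feasible point or an approximate stationary point of the infeasibility. They suggested bisection on a target value as a way of passing to optimization. We prove that no method can preserve the logarithmic bound in this generality.

Suppose that the $p$-th derivatives of the objective and of the hard constraints are $\beta$-Hölder continuous with constant $L$, and let $\nu=p+\beta$. Suppose also that a feasible point is given, from which the objective can decrease by at most $\Delta$ on the affordable set. We seek an $\varepsilon$-feasible point that satisfies the Fritz John (scaled KKT) conditions with tolerance $\gamma$. If $L\varepsilon^{\nu-1}\le\gamma^\nu$ and $K=\Delta\gamma^{-1}(L/\varepsilon)^{1/\nu}$ exceeds a constant depending on $\nu$, the worst-case number of evaluations is of exact order $K$.

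The lower bound holds for randomized methods that use derivatives of all orders. We prove it with eight variables and smooth regular affordable constraints, and also with $O(\log K)$ variables and only bounds and complementarity conditions as affordable constraints.

**Key words:** Complexity, Lower bounds, Feasibility problem, Constrained optimization, Complementarity constraints.

## 1 Introduction

A constrained optimization problem becomes a feasibility problem when the minimization of $f(x)$ is replaced with a requirement $f(x)\le t$. Bueno and Martínez [2] analyzed feasibility problems with two kinds of constraints. The *affordable* ones are known explicitly, may be nonconvex, and are kept in the subproblems. The *hard* ones enter a sum of squares, whose evaluations are counted. When this sum has a Lipschitz gradient, $O(|\log\varepsilon|)$ evaluations reduce it below $\varepsilon$ or produce a point at which its square root is stationary within a fixed tolerance [2, Corollary 2.3].

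Their paper ends by suggesting that optimization problems be solved as sequences of feasibility problems, with $t$ located by bisection. One would hope to obtain in this way a bound polynomial in $|\log\varepsilon|$.

In this paper we show that, under Lipschitz gradients and with the stationarity tolerance fixed, the optimal bound for optimization is of order $\varepsilon^{-1/2}$. The lower bound holds on problems with eight variables for which every feasibility run, whatever the target and the starting point, costs $O(|\log\varepsilon|)$ with a constant independent of $\varepsilon$. Thus any rule for choosing targets needs $\Omega(\varepsilon^{-1/2}/|\log\varepsilon|)$ such runs. For $\beta$-Hölder derivatives of order $p$, the exponent $1/2$ becomes $1/(p+\beta)$. For small $\varepsilon$ we also obtain the exact dependence on the other parameters.

As usual in worst-case analysis, the examples depend on the tolerances. In the first one, the affordable set is a smooth deformation of a box, and its curvature grows as $\varepsilon$ decreases. In the second one it is defined by bounds and conditions $u_iv_i=0$, so that projections have a closed form. There the dimension and the norm of the Jacobian grow polylogarithmically.

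Target-following methods were analyzed by Cartis, Gould, and Toint [4, 5]. For convex affordable sets and Lipschitz $p$-th derivatives, [5] gives the bound $O(\varepsilon^{-1/p}\gamma^{-(p+1)/p})$, where $\varepsilon$ and $\gamma$ are the primal and the scaled dual tolerances. Our upper bound is $O(\varepsilon^{-1/(p+1)}\gamma^{-1}+\gamma^{-(p+1)/p})$ for any closed affordable set, from a feasible starting point and with more demanding subproblems. It combines their short target steps with a regularized unsquared residual, as in Nesterov [8], and uses each Taylor model for many targets. When there are no hard constraints, nonconvex affordable constraints do not worsen the order of the evaluation complexity [6, 7].

Lower bounds are known for unconstrained stationary points [3], including recent ones in fixed dimension [14], for gradient-dominated functions [12], and for nonlinear systems [11]. These results concern stationarity or feasibility separately. We know of no earlier lower bound for smooth constrained optimization with the scaled criterion that grows as a power of $1/\varepsilon$ while $\gamma$ stays fixed.

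Several of our tools are known. Hiding a path in a smooth function goes back at least to Vavasis [10]. Lemma 2.2 is a form of Aaronson's relational adversary argument [1], applied to random walks with a clock coordinate as in Zhang [13]. The generation of many oscillations by repeated folding is familiar from [9]. The new ingredient is the use of the affordable constraints as an amplifier. They turn a hidden perturbation of size $\varepsilon$ in the hard constraints into a displacement of the feasible set of size $\varepsilon^{1/\nu}$, without creating any nearly feasible degenerate point. This displacement is just large enough for a smooth function to hide the next perturbation.

**Notation**

$\|\cdot\|$ is the Euclidean norm, or the norm that it induces on linear and multilinear maps.

$a_+$ is the componentwise positive part of $a$.

For a closed set $X$ and $x\in X$, $\mathcal N(x)$ is the regular normal cone. It consists of the vectors $v$ such that $v^T(y-x)\le o(\|y-x\|)$ as $y\to x$ in $X$.

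## 2 Main results

We consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le0,\quad x\in X, \tag{1}$$
where $X\subset\mathbb R^n$ is the closed set defined by the affordable constraints. We write $F=(f,h,g)$. We fix an integer $p\ge1$ and $\beta\in(0,1]$, and we set $\nu=p+\beta$.

**Assumption B1** *The function $F$ is $p$ times differentiable and $\|D^pF(x)-D^pF(y)\|\le L\|x-y\|^\beta$ for all $x,y\in\mathbb R^n$.*

**Assumption B2** *A feasible point $x^0$ of (1) is given, and $f(x)\ge f(x^0)-\Delta$ for all $x\in X$.*

A point $x\in X$ will be called *$(\varepsilon,\gamma)$-critical* if
$$\|(h(x),g(x)_+)\|\le\varepsilon\quad\text{and}\quad \operatorname{dist}\big(-F'(x)^Tw,\mathcal N(x)\big)\le\gamma \tag{2}$$
for some unit vector $w=(w_0,\lambda,\mu)$ with $w_0\ge0$, $\mu\ge0$, and $\mu_i=0$ whenever $g_i(x)<-\varepsilon$.

If $X$ is described by smooth constraints, the multiplier terms used for them in [2] belong to $\mathcal N(x)$. Moreover, dividing approximate KKT conditions by $\|(1,\lambda,\mu)\|$ gives (2). So our lower bounds also apply to scaled and unscaled approximate KKT points.

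An *evaluation* at $x\in\mathbb R^n$ returns $F(x)$ and all the derivatives of $F$ that exist at $x$. An algorithm knows $X$, $x^0$, and all the parameters. It may be randomized, it may evaluate outside $X$, and its other computations are free.

For a target $t$, define
$$R_t(a_0,a_h,a_g)=\big((a_0-t)_+,\,a_h,\,(a_g)_+\big),\qquad \Phi_t(x)=\tfrac12\|R_t(F(x))\|^2 .$$
Thus $\Phi_t$ is the sum of squares of [2] for the constraints $f\le t$, $h=0$, $g\le0$. The map $R_t(a)$ is 1-Lipschitz in $a$ and in $t$, and it is the gradient of $\frac12\|R_t(a)\|^2$ with respect to $a$.

We begin with the method that will turn out to be optimal.

**Algorithm 2.1**

Define
$$r=\min\left\{\Big(\frac{\varepsilon}{3L}\Big)^{1/\nu},\Big(\frac{\gamma}{8L}\Big)^{1/(\nu-1)}\right\},\quad \eta=Lr^\nu,\quad \ell=\Big\lfloor\frac{\gamma r}{8\eta}\Big\rfloor\ge1,\quad t_k=f(x^0)-k\eta .$$
Initialize $k\leftarrow0$.

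**Step 1.** If $k$ is a multiple of $\ell$, evaluate at $x^k$ and let $P$ be the Taylor polynomial of order $p$ of $F$ at $x^k$. Otherwise keep the current $P$.

**Step 2.** Let $V_k(x)=\|R_{t_{k+1}}(P(x))\|$. Compute a minimizer $x^{k+1}$ over $X$ of
$$V_k(x)+\frac{\gamma^2}{32\eta}\|x-x^k\|^2 .$$

**Step 3.** If $V_k(x^{k+1})>0$, return $x^{k+1}$. Otherwise set $k\leftarrow k+1$ and go to Step 1.

**Theorem 2.1** *Assume that B1 and B2 hold and that $X$ is closed. Then Algorithm 2.1 returns an $(\varepsilon,\gamma)$-critical point after at most*
$$2+\frac{16\Delta}{\gamma}\max\left\{\Big(\frac{3L}{\varepsilon}\Big)^{1/\nu},\Big(\frac{8L}{\gamma}\Big)^{1/(\nu-1)}\right\} \tag{3}$$
*evaluations.*

*Proof* We show by induction that, whenever iteration $k$ begins,
$$\|R_{t_k}(F(x^k))\|\le\eta. \tag{4}$$
This is clear for $k=0$. If $P$ is renewed at iteration $k$, then $P(x^k)=F(x^k)$. Otherwise $R_{t_k}(P(x^k))=0$. In both cases $V_k(x^k)\le2\eta$, so that
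$$V_k(x^{k+1})\le2\eta,\qquad\|x^{k+1}-x^k\|\le8\eta/\gamma .$$
Hence $x^{k+1}$ is within distance $8\ell\eta/\gamma\le r$ of the center of $P$. By Taylor's theorem,
$$\|F(x^{k+1})-P(x^{k+1})\|\le\eta,\qquad \|F'(x^{k+1})-P'(x^{k+1})\|\le Lr^{\nu-1}\le\gamma/8. \tag{5}$$
If $V_k(x^{k+1})=0$, this gives (4) for $k+1$.

Suppose that the algorithm returns $x=x^{k+1}$, and let $w=R_{t_{k+1}}(P(x))/V_k(x)$. The function $V_k$ is differentiable at $x$, with gradient $P'(x)^Tw$. Therefore
$$-P'(x)^Tw-\frac{\gamma^2}{16\eta}(x-x^k)\in\mathcal N(x).$$
By (5), the distance in (2) is at most $\gamma/2+\gamma/8$, and the infeasibility is at most $3\eta\le\varepsilon$. Also, $\mu_i>0$ implies $g_i(x)>-\eta$. So $x$ is $(\varepsilon,\gamma)$-critical.

Finally, (4) and B2 imply $k\le1+\Delta/\eta$. Since $\ell\ge\max\{1,\gamma r/(16\eta)\}$, there are at most $2+16\Delta/(\gamma r)$ evaluations. □

We are interested in the case in which feasibility is required with high accuracy:
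$$L\varepsilon^{\nu-1}\le\gamma^\nu\qquad\text{and}\qquad K:=\frac{\Delta}{\gamma}\Big(\frac L\varepsilon\Big)^{1/\nu}\ge K_0, \tag{6}$$
where $K_0\ge1$ will depend only on $\nu$. For fixed $L,\Delta,\gamma$, condition (6) holds for all small $\varepsilon$. It implies $(L/\gamma)^{1/(\nu-1)}\le(L/\varepsilon)^{1/\nu}$, so that (3) is $O(K)$.

The two matching lower bounds share one argument, which we give first in normalized units. Let $N\ge4$ be an integer and let $0<\delta\le1/128$. Denote the first coordinate of $x$ by $s$. The interval $I_j=[8(j-1),8j]$ will be called *stage $j$*, and we define
$$j(x)=\min\{N,\max\{1,\lfloor s/8\rfloor+1\}\}.$$

We use families of problems indexed by words $b\in\Sigma^N$, where $\Sigma$ is a finite set. The members of a family share a compact set $X\subset\{0\le s\le8N\}$, a point $x^0\in X$, and the objective $f(x)=-s$. Their hard constraints are equations $h_b(x)=0$. We write $F_b=(f,h_b)$ and associate a set $W_b\subset\mathbb R^n$ with each $b$. The family is *admissible* if it has the following properties.

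**(P1)** $F_b(x^0)=0$, and $F_b$ is the sum of an affine map and $\delta\Psi_b$, where $\Psi_b\in C^\infty$. For each $l\ge1$, $\|D^l\Psi_b\|$ is bounded on $\mathbb R^n$ by a constant $H_l$ that depends only on $l$.

**(P2)** $F_b$ and $F_{b'}$ coincide near $x$ if the first $j(x)$ letters of $b$ and $b'$ agree, and also if $x\notin W_b\cup W_{b'}$.

**(P3)** For each $s\in[0,8N]$ and each $e$ with $\|e\|<3\delta/4$, exactly one point $x_b(s,e)\in X$ has first coordinate $s$ and satisfies $h_b=e$. This point belongs to $W_b$. For all such pairs $(s',e')$ sufficiently close to $(s,e)$,
$$\|x_b(s',e')-x_b(s,e)\|\le16\max\{|s'-s|,\|e'-e\|\}.$$

**(P4)** There are nonnegative numbers $\kappa_1,\dots,\kappa_N$ with sum at most 6 such that, for uniformly random $b$, every $x\in\mathbb R^n$, and every $1\le J\le j(x)$,
$$\Pr(x\in W_b\mid b_1,\dots,b_{J-1})\le\kappa_{j(x)-J+1}.$$

**Lemma 2.1** *Consider a member of an admissible family. Let $x\in X$ satisfy $\|h_b(x)\|<3\delta/4$, and let $w=(w_0,\lambda)$ be a unit vector with $w_0\ge0$. If $s<8N$ or $w_0=0$, then*
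$$\operatorname{dist}\big(-F_b'(x)^Tw,\mathcal N(x)\big)\ge1/16 .$$
*In particular, every $(\delta/2,1/32)$-critical point belongs to $W_b$ and has $s=8N$.*

*Proof* For small $\tau>0$, (P3) provides the point $x_\tau=x_b(s+\tau w_0,h_b(x)-\tau\lambda)\in X$. It satisfies $F_b(x_\tau)=F_b(x)-\tau w$ and $\|x_\tau-x\|\le16\tau$. For every $v\in\mathcal N(x)$ we obtain
$$-16\tau\|F_b'(x)^Tw+v\|\le(F_b'(x)^Tw+v)^T(x_\tau-x)\le-\tau+o(\tau).$$
Divide by $\tau$ and let $\tau\to0$. □

**Lemma 2.2** *Suppose that an algorithm with at most $T$ evaluations is applied to a uniformly random member of an admissible family. The probability that it returns a $(\delta/2,1/32)$-critical point is at most $12(T+1)/N$.*

*Proof* By conditioning on its random choices, we may assume that the algorithm is deterministic. Its *run* on $b$ is the list of evaluation points followed by the output.

Choose $b$ uniformly and, independently, choose $J$ uniformly in $\{1,\dots,N\}$. Obtain $b'$ from $b$ by drawing the letters in positions $J,\dots,N$ again, independently. The triples $(b,b',J)$ and $(b',b,J)$ have the same distribution.

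Call $x$ *revealing* if $j(x)\ge J$ and $x\in W_b\cup W_{b'}$. By (P2), the runs on $b$ and $b'$ coincide up to and including their first revealing point. If the run on $b$ succeeds, its output is revealing by Lemma 2.1. In that case the first revealing point exists and belongs to both runs. So one of the following events occurs:

- the run on $b$ contains a point $x\in W_{b'}$ with $j(x)\ge J$;
- the run on $b'$ contains a point $x\in W_b$ with $j(x)\ge J$.

These events have the same probability. Given $b$, the run on $b$ is a fixed list of at most $T+1$ points. By (P4), each point $x$ of the list produces the first event with probability at most
$$\frac1N\sum_{J=1}^{j(x)}\kappa_{j(x)-J+1}\le\frac6N .$$
The union bound completes the proof. □

**Proposition 2.1** *Suppose that an admissible family is given for every $N\ge4$ and $\delta\in(0,1/128]$. There exist $c,K_0>0$, depending only on $\nu$, $H_p$, and $H_{p+1}$, with the following property. Under (6), there are $N\le K/2$, $\delta$, and $\bar r\le\Delta/(256\gamma N)$ such that the problems defined by*
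$$x\mapsto32\gamma\bar r\,F_b(x/\bar r),\qquad \bar rX,\qquad\bar rx^0 \tag{7}$$
*satisfy B1 and B2. An algorithm that uses at most $T$ evaluations, and returns an $(\varepsilon,\gamma)$-critical point of each of these problems with probability at least $1/2$, must have $T\ge cK$.*

*Proof* Let $H=\max\{2H_p,H_{p+1}\}$ and $\omega=\max\{8,(2H)^{1/\nu}\}$. Take
$$\bar r=\omega\Big(\frac\varepsilon L\Big)^{1/\nu},\qquad\delta=\frac{\varepsilon}{16\gamma\bar r},\qquad N=\Big\lfloor\frac{\Delta}{256\gamma\bar r}\Big\rfloor=\Big\lfloor\frac K{256\omega}\Big\rfloor,$$
and choose $K_0$ so that $N\ge48$. The first inequality in (6) says that $\varepsilon/\gamma\le(\varepsilon/L)^{1/\nu}$. Hence $\delta\le1/128$.

By (P1),
$$\|D^pF_b(x)-D^pF_b(y)\|\le\delta H\min\{1,\|x-y\|\}\le\delta H\|x-y\|^\beta.$$
After the scaling (7), the Hölder constant is at most $32\gamma\bar r^{1-\nu}\delta H=2HL/\omega^\nu\le L$. On the affordable set the objective varies by at most $256\gamma\bar rN\le\Delta$. Thus B1 and B2 hold.

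A point $x$ is $(\varepsilon,\gamma)$-critical for (7) exactly when $x/\bar r$ is $(\delta/2,1/32)$-critical for the normalized problem. By Lemma 2.2, $T\ge N/24-1\ge N/48$, which is at least a constant times $K$. □

### 2.1 Examples

We now construct two admissible families. Fix a nondecreasing $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1/2,\infty)$, and $\varphi'\le4$. For $u\in\mathbb R^d$, define
$$\chi(u)=1-\varphi\big(3\|u\|^2-3/16\big).$$
Then $\chi(u)=1$ for $\|u\|\le1/4$ and $\chi(u)=0$ for $\|u\|\ge1/2$. The derivatives of $\chi$ have bounds independent of $d$.

Both examples have variables $z\in\mathbb R^d$ and $y\ge0$, and smooth curves $\zeta(s),\pi(s)\in\mathbb R^d$ that depend on $b$. In both we take
$$W_b=\{x:\|z-\zeta(s)\|\le1/2\},$$
and the last hard constraint is
$$y+\delta-2\delta\,\chi\big(2(z-\zeta(s))\big)=0. \tag{8}$$
Let $e_y$ denote the left-hand side of (8). We have
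$$y\ge0,\ |e_y|<\delta\ \Longrightarrow\ \|z-\zeta(s)\|<\tfrac14;\qquad\quad \|z-\zeta(s)\|\le\tfrac18\ \Longrightarrow\ y=\delta+e_y. \tag{9}$$

**Theorem 2.2** *There exist $c,K_0>0$, depending only on $\nu$, such that, under (6), there is a finite family of problems (1) satisfying B1 and B2, with common $X$ and $x^0$, for which the following statements hold.*

*(a) There are eight variables, a linear objective, and four hard equality constraints of class $C^\infty$.*

*(b) $X$ is defined by bounds and three $C^\infty$ equations, and satisfies the linear independence constraint qualification everywhere.*

*(c) $\|F'\|=O(\gamma)$ on $\mathbb R^n$, and $X$ lies in a box of diameter $O(\Delta/\gamma)$, with absolute constants.*

*(d) Every randomized algorithm that returns an $(\varepsilon,\gamma)$-critical point of each member with probability at least $1/2$ needs at least $cK$ evaluations in the worst case.*

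*Proof* We construct an admissible family with $\Sigma=\{-1,1\}^3$ and $x=(s,z,v,y)\in\mathbb R\times\mathbb R^3\times\mathbb R^3\times\mathbb R$.

*The affordable set.* Define
$$\alpha(\theta)=\tfrac12[\varphi(\theta-2)+\varphi(\theta-6)],\qquad\rho(\theta)=\varphi(\theta-1)-2\varphi(\theta-4)+\varphi(\theta-7).$$
For $\theta\in[0,8]$, let $G(\theta,\cdot)$ be the odd 2-periodic function such that
$$G(\theta,u)=[1-\varphi(\theta-5)]\,(u-\alpha(\theta))_+-\varphi(\theta-3)\,(\alpha(\theta)-u)_+,\qquad0<u<1.$$
It has two properties.

(i) $G(\theta,\cdot)$ is nondecreasing on $|u-\alpha|<1/2$. For $\theta\le3$, we have $\alpha\le1/2$ and $G$ is nondecreasing on $(-1,1)$. For $3\le\theta\le6$, we have $\alpha=1/2$ and $G$ is nondecreasing on $(0,1)$. For $\theta\ge6$, we have $\alpha\ge1/2$ and $G$ is nondecreasing on $(0,2)$.

(ii) $G(\theta,u)=u-\alpha$ on $|u-\alpha-\delta\rho|<\delta$. This follows from $|\rho|\le1$ and the next table.

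| Range of $\theta$ | Known values | Interval on which $G=u-\alpha$ |
|---|---|---|
| $[0,2]$ | $\alpha=0$ | $(-1,1)$ |
| $[2,4]$ | $\rho=1,\ \alpha\le1/2$ | $(\alpha,1)$ |
| $[4,5]$ | $\alpha=1/2$ | $(0,1)$ |
| $[5,7]$ | $\rho=-1,\ \alpha\ge1/2$ | $(0,\alpha)$ |
| $[7,8]$ | $\alpha=1$ | $(0,2)$ |

Let $\Gamma$ be an even $C^\infty$ probability density supported in $[-\delta/4,\delta/4]$. For $j\in\mathbb Z$ and $s\in I_j$, put $\theta=s-8(j-1)$ and
$$Q(s,u)=\int G\big(\theta,\,u-(j-1)-u'\big)\,\Gamma(u')\,du'.$$
Within a stage, $Q$ is a locally finite sum of integrals of smooth functions over $[0,\alpha(\theta)]$ and $[\alpha(\theta),1]$, so it is smooth. Near $\theta=0$ and $\theta=8$ the function $G$ does not depend on $\theta$, and $G(8,u)=G(0,u-1)$. Hence $Q\in C^\infty(\mathbb R^2)$. Also, $|Q|\le1$.

Define $X$ by
$$0\le s\le8N,\qquad0\le y\le1,\qquad|z_i|\le N+1,\qquad v_i=Q(s,z_i),\quad i=1,2,3.$$
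This set is compact and independent of $b$. Each $v_i$ occurs only in its own equation, so the gradients of the active constraints are linearly independent.

*The hard constraints.* Let
$$\zeta(s)=\sum_{j=1}^Nb_j\,\alpha(s-8(j-1)),\qquad\pi(s)=\sum_{j=1}^Nb_j\,\rho(s-8(j-1)).$$
Thus $\zeta$ interpolates the walk with steps $b_j$. The hard constraints are (8) and
$$v-\delta\,\chi(z-\zeta(s))\,\pi(s)=0. \tag{10}$$
Take $x^0=(0,0,0,\delta)$. Near any $s$, at most one term of each sum is nonconstant, and $\|\pi\|\le\sqrt3$. This gives (P1). Near $x$, the curves depend only on $b_1,\dots,b_{j(x)}$, and both cutoffs vanish outside the closed set $W_b$. This gives (P2).

*Verification of (P3).* Let $s\in I_j$ with $1\le j\le N$. The integer $k_i=\sum_{l<j}b_{l,i}$ has the parity of $j-1$. Therefore
$$G\big(\theta,k_i+b_{j,i}u-(j-1)\big)=b_{j,i}G(\theta,u),\qquad\zeta_i=k_i+b_{j,i}\alpha,\qquad\pi_i=b_{j,i}\rho .$$
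By (i) and (ii), $Q(s,\cdot)$ is nondecreasing on $|u-\zeta_i|\le1/4$, and it equals $u-\zeta_i$ on $|u-\zeta_i-\delta\pi_i|\le3\delta/4$.

Suppose that $x\in X$ and $h_b(x)=e=(\bar e,e_y)$, with $\|e\|<3\delta/4$. By (9), $\|z-\zeta\|<1/4$. So (10) gives $Q(s,z_i)=\delta\pi_i+\bar e_i$. The two properties of $Q$ force $z_i=\zeta_i+\delta\pi_i+\bar e_i$. In particular, $\|z-\zeta\|\le3\delta<1/8$, and (9) yields
$$x=\big(s,\ \zeta(s)+\delta\pi(s)+\bar e,\ \delta\pi(s)+\bar e,\ \delta+e_y\big).$$
Conversely, this point belongs to $X\cap W_b$ and has residual $e$. Since $\|\zeta'\|\le2\sqrt3$ and $\|\pi'\|\le8\sqrt3$, it is 5-Lipschitz in $s$ and 2-Lipschitz in $e$. This proves (P3).

*Verification of (P4).* Put $j=j(x)$ and $l=j-J+1$. Condition on $b_1,\dots,b_{J-1}$ and also on $b_j$. Each coordinate of $b_J+\dots+b_{j-1}$ is a sum of $l-1$ independent signs. Its possible values are at least 2 apart, so at most one of them is compatible with $x\in W_b$.

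By the inequality $\binom{2k}k4^{-k}\le(2k+1)^{-1/2}$, no value of this sum has probability greater than $l^{-1/2}$. The three coordinates are independent. So we may take $\kappa_l=l^{-3/2}$, whose sum is less than 3.

Proposition 2.1 now gives (d). The normalized Jacobian is bounded by an absolute constant, and the normalized set lies in a box of diameter $O(N)$. Hence (7) gives (c). □

In the example above, the affordable set oscillates once per stage. The next theorem shows that a very simple affordable set suffices, because the oscillations can be generated by a few linear hard constraints.

**Theorem 2.3** *There exist $c,K_0>0$, depending only on $\nu$, such that, under (6), there is a finite family of problems (1) satisfying B1 and B2, with common $X$ and $x^0$, for which the following statements hold.*

*(a) There are at most $11\log_2K+2$ variables, the objective is linear, and the hard constraints are $C^\infty$ equations.*

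*(b) $X$ is a Cartesian product of intervals and sets $\{(u,v)\in[0,U]^2:uv=0\}$.*

*(c) $\|F'\|=O(\gamma\log^{3/2}K)$ on $\mathbb R^n$, and $X$ lies in a box of diameter $O(\Delta\gamma^{-1}\log^{3/2}K)$, with absolute constants.*

*(d) Every randomized algorithm that returns an $(\varepsilon,\gamma)$-critical point of each member with probability at least $1/2$ needs at least $cK$ evaluations in the worst case.*

*Proof* Let $\Sigma=\{-1,1\}$, $d=\lceil\log_2N\rceil\ge2$, $M=2\sqrt d$, and $U=16d\,2^d$.

*The affordable set.* The variables are $s\in[0,8N]$, $z\in[-2,2]^d$, $y\in[0,1]$, and $5d$ pairs $(u,v)\in[0,U]^2$ with $uv=0$. Thus $n=11d+2$.

The pairs are named $A_i,B_i,C_i,D_i,E_i$, for $i=1,\dots,d$. If $\xi$ is the name of $(u,v)$, the symbols $\xi$, $\xi_+$, and $|\xi|$ stand for the *linear* functions $M(u-v)$, $Mu$, and $M(u+v)$. On $X$ they have their usual meanings, and the value of $\xi$ determines $(u,v)$.

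*The linear hard constraints.* Writing $|E_0|$ for $s$, we impose, for $i=1,\dots,d$,
$$\begin{aligned}
&M\big(E_i-|E_{i-1}|+8d\,2^{d-i}\big)=0,\\
&M\big(A_i-|E_d|+8i-4\big)=0,\qquad&&M\big(B_i-2+|A_i|\big)=0,\\
&M\big(C_i-z_i+1-(B_i)_+\big)=0,\qquad&&M\big(D_i+z_i+1-(B_i)_+\big)=0.
\end{aligned}\tag{11}$$

On $X$, the equations in the first line fold the interval $[0,8d\,2^d]$ in half $d$ times. Consequently $s\mapsto|E_d|$ is a triangular wave, which maps $I_j$ isometrically onto an interval $I_{i(j)}$. The indices $i(1),i(2),\dots$ form the sequence
$$d,d-1,\dots,1,1,2,\dots,d,d,d-1,\dots$$
Any $l$ consecutive terms contain at least $\min\{\lceil l/2\rceil,d\}$ distinct values.

We call $i(j)$ the *active* index of stage $j$. For $s\in I_j$ we now put $\theta=s-8j+4\in[-4,4]$. When (11) holds, $|A_i|=|\theta|$ for the active index and $|A_i|\ge4$ for the others.

*The nonlinear hard constraints.* Let $\sigma^0=(1,\dots,1)$. Obtain $\sigma^j$ from $\sigma^{j-1}$ by replacing entry $i(j)$ with $b_j$.

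Put $\alpha_0(\theta)=\min\{1,(|\theta|-1)_+\}$. Fix a $C^\infty$ function $\alpha_1:\mathbb R\to[0,1]$ that vanishes for $|\theta|\le1/2$, equals 1 for $|\theta|\ge3$, and satisfies $|\alpha_1-\alpha_0|\le1/16$. On stage $j$ define
$$\begin{aligned}
&\pi_i=\varphi(\theta)\sigma_i^j+\varphi(-\theta)\sigma_i^{j-1},\quad&&\zeta_i=(1+\delta)\alpha_1(\theta)\pi_i\quad&&\text{if } i=i(j),\\
&\pi_i=\sigma_i^j,&&\zeta_i=(1+\delta)\sigma_i^j&&\text{if }i\ne i(j).
\end{aligned}$$
These curves are constant near the ends of each stage, and they match there. Extend them as constants outside $[0,8N]$.

With $S(u)=\varphi(u)-\varphi(-u)$, the remaining hard constraints are (8) and
$$(C_i)_+-(D_i)_+-\delta\Big[S(z_i)+\chi(z-\zeta(s))\big(\pi_i(s)-S(z_i)\big)\Big]=0,\qquad i=1,\dots,d. \tag{12}$$

*Verification of (P3).* Fix $s\in I_j$, with $1\le j\le N$, and a residual $e$ with $\|e\|<3\delta/4$. On $X$, the equations (11) with right-hand sides taken from $e$ determine all the $E_i,A_i,B_i$. They also give
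$$C_i=z_i-c_i-a_i,\qquad D_i=c_i-z_i-a_i,$$
where
$$a_i=1-(B_i)_+-\frac{e_{C_i}+e_{D_i}}{2M},\qquad c_i=\frac{e_{D_i}-e_{C_i}}{2M}.$$

Each of $E_i,A_i,B_i,a_i,c_i$ is 1-Lipschitz in $s$. Each depends on at most $d+4$ entries of $e$ and is $(1/M)$-Lipschitz in every entry. Since $\sqrt{d+4}\le M$, each is 1-Lipschitz in $e$. It follows that $B_i<0$ for the inactive indices. For the active index,
$$|c_i|\le\delta,\qquad\big|a_i-\min\{1,|\theta|-1\}\big|\le\delta. \tag{13}$$

By (9), a point of $X$ with residual $e$ has $\chi(z-\zeta)=1$. If $e_i$ denotes the residual of (12), that equation becomes
$$(z_i-c_i-a_i)_+-(c_i-z_i-a_i)_+=Y_i,\qquad Y_i:=\delta\pi_i+e_i. \tag{14}$$
If $i$ is inactive or $|\theta|\ge1/2$, then $|\pi_i|=1$, so $Y_i$ is nonzero and has the sign of $\pi_i$. In the remaining case, (13) gives $a_i+|Y_i|/2<0$, and the left-hand side of (14) is strictly increasing in $z_i$. In either case (14) has the unique solution
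$$z_i=c_i+Y_i/2+\operatorname{sgn}(Y_i)\,\big(a_i+|Y_i|/2\big)_+ . \tag{15}$$

For an inactive index, (15) says that $z_i-\zeta_i$ equals $e_i-e_{C_i}/M$ if $\sigma_i^j=1$, and $e_i+e_{D_i}/M$ otherwise. So the inactive part of $z-\zeta$ is a linear function of $e$, with operator norm at most 2.

For the active index, (13), (15), and $|Y_i|\le2\delta$ give $|z_i-\pi_i\alpha_0(\theta)|\le4\delta$. Also $|\zeta_i-\pi_i\alpha_0(\theta)|\le\delta+1/16$. Hence
$$\|z-\zeta\|\le7\delta+1/16<1/8,$$
and $y=\delta+e_y$ by (9). This proves uniqueness.

Conversely, the point defined by these formulas has $|z_i|<2$ and $0<y<1$, and all its named quantities have modulus less than $U$. So it belongs to $X$. Both cutoffs equal 1 at this point, so it lies in $W_b$ and has residual $e$.

Now move $s$ and $e$ by at most a small amount $\tau$. The two values of $s$ lie in a common closed stage. Each of $E_i,A_i,B_i,a_i,c_i,Y_i$ changes by at most $2\tau$. In both cases considered after (14), $z_i-c_i$ is locally 1-Lipschitz in each of $a_i$ and $Y_i$. So the active $z_i-c_i$ changes by at most $4\tau$, and the active $z_i$ by at most $6\tau$. The inactive part of $z$ changes by at most $2\tau$ in norm.

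Thus $z$ changes by at most $7\tau$, and each of the $5d$ named quantities changes by at most $6\tau$. The vector of all the pairs then changes by at most $6\tau\sqrt{5d}/M<7\tau$. Adding the changes of $s$ and $y$, we get at most $16\tau$. This proves (P3).

*Verification of (P1) and (P2).* Take $x^0=x_b(0,0)$. It has $z=(1+\delta)\sigma^0$ and does not depend on $b$.

The map $z\mapsto(S(z_i))_i$ is separable, so its $l$-th derivative has norm at most $\sup|S^{(l)}|$ for $l\ge1$. If $i$ is inactive and $\chi(z-\zeta)\ne0$, then $\sigma_i^jz_i>1/2$, and therefore $S(z_i)=\pi_i$. Hence, near any point, the second term in the brackets of (12) vanishes identically for all indices but one. Likewise, only one coordinate of $\zeta$ and $\pi$ is locally nonconstant. So all the derivative bounds are independent of $d$, which proves (P1). Property (P2) follows as in Theorem 2.2.

*Verification of (P4).* Put $j=j(x)$ and $l=j-J+1$. If $x\in W_b$, then $\sigma_i^j=\operatorname{sgn}z_i$ for all $i\ne i(j)$. At least $\min\{\lceil l/2\rceil,d\}-1$ of these entries of $\sigma^j$ are letters from distinct positions among $J,\dots,j$. So we may take $\kappa_l=2^{1-\min\{\lceil l/2\rceil,d\}}$, and
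$$\sum_{l=1}^N\kappa_l\le4+N2^{1-d}\le6.$$

Proposition 2.1 gives (d), and $N\le K/2$ gives $d\le\log_2K$. The affine part of $F_b$ has a matrix with $O(d)$ nonzero entries, each of modulus at most $M^2=4d$. Its norm is therefore $O(d^{3/2})$. The normalized set lies in a box of diameter $O(d^{3/2}N)$. Now (7) gives (c). □

Theorems 2.1–2.3 show that, under (6), the worst-case complexity of (1) is $\Theta(K)$, with constants depending only on $\nu$. Let us compare this with the cost of feasibility on the same problems. As in [2], a *feasibility run* for the target $t$ seeks $x\in X$ such that
$$\sqrt{2\Phi_t(x)}\le\varepsilon\qquad\text{or}\qquad\operatorname{dist}\big(-\nabla\Phi_t(x),\mathcal N(x)\big)\le\gamma\sqrt{\Phi_t(x)}. \tag{16}$$

**Corollary 2.1** *Let $p=\beta=1$, fix $L,\Delta,\gamma$, and let $\varepsilon\to0$. On the problems of Theorem 2.2, the projected gradient method obtains (16) in $O(|\log\varepsilon|)$ evaluations, uniformly over the family, the starting points in $X$, and the targets $t\ge f(x^0)-\Delta$.*

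*A method that accesses $F$ only through such runs, and finds an $(\varepsilon,\gamma)$-critical point with probability at least $1/2$, needs $\Omega(\varepsilon^{-1/2}/|\log\varepsilon|)$ runs in the worst case. The same statements hold for the problems of Theorem 2.3, with $|\log\varepsilon|^4$ in place of $|\log\varepsilon|$.*

*Proof* Let $q=1$ for Theorem 2.2 and $q=\log^3K$ for Theorem 2.3. By (c) and $F(x^0)=0$, we have $\|F'\|^2=O(q\gamma^2)$ and $\|R_t(F)\|=O(q\Delta)$ on the box that contains $X$. So $\nabla\Phi_t=F'^TR_t(F)$ has a Lipschitz constant $\Lambda=O(q(\gamma^2+L\Delta))$ there.

Given $x\in X$, let $x^+$ minimize $\nabla\Phi_t(x)^T(x'-x)+\Lambda\|x'-x\|^2$ over $x'\in X$. Then
$$\Phi_t(x^+)\le\Phi_t(x)-\frac\Lambda2\|x^+-x\|^2,\qquad\operatorname{dist}\big(-\nabla\Phi_t(x^+),\mathcal N(x^+)\big)\le3\Lambda\|x^+-x\|.$$
If (16) fails at $x^+$, it follows that $\Phi_t(x)\ge(1+\gamma^2/(18\Lambda))\Phi_t(x^+)$. Hence a run ends after $O(q|\log\varepsilon|)$ evaluations. The bound on the number of runs follows from (d). □

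**Remarks**

- Both examples satisfy the affordability assumption A2 of [2]. Every minimizer of a smooth function over $X$ is a KKT point. In the first example this follows from the constraint qualification. In the second, on each factor of $X$, every regular normal vector is a KKT combination of the constraint gradients.

- The examples are not degenerate at nearly feasible points. The feasible set is a single arc along which $f$ decreases strictly. Moreover, let $t$ be any attainable target. Applying Lemma 2.1 with $w=R_t(F)/\|R_t(F)\|$ and scaling by (7), we obtain
$$\operatorname{dist}\big(-\nabla\sqrt{2\Phi_t}(x),\mathcal N(x)\big)\ge2\gamma\qquad\text{whenever }x\in X\text{ and }0<\sqrt{2\Phi_t(x)}\le\varepsilon .$$
This is the non-degeneracy assumption A3 of [2], restricted to residuals of size at most $\varepsilon$.

## 3 Final remarks

A feasibility run that stops at an approximate stationary point of the infeasibility does not show that its target is unattainable. If the non-degeneracy assumption of [2] holds on all of $X$, uniformly over the attainable targets, and $\gamma$ is small enough, this ambiguity disappears and bisection is justified. Our examples show that non-degeneracy within the feasibility tolerance is not enough. They also show that no other strategy avoids the cost, since the lower bound applies to every algorithm. In the regime (6), short target steps with occasional renewal of the Taylor model are optimal in number of evaluations.

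Both constructions use the nonconvexity of $X$, and we claim no lower bound for convex affordable sets. In Theorem 2.3, the number of complementarity pairs and the norm of the Jacobian grow slowly with $K$. We have not determined whether the same lower bound holds for complementarity sets when either quantity is fixed.
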